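# Gaussian reduction and pointwise confidence intervals in nonparametric regression with unknown heteroscedastic errors

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62G15; secondary 62B15, 62G08, 62E20.

*Key words and phrases.* Nonparametric regression, error in coverage probability, randomization, total variation, deficiency, data-driven bandwidth.

**Abstract.** We consider regression on a regular design with a mean of Hölder smoothness $r$. The errors are independent, with variances bounded away from zero and all moments uniformly bounded. Their laws are unknown, and may be discrete and all different. We randomize the data so that $K$ disjoint local sums of about $N\ge n^\gamma$ observations, $\gamma>0$, become independent Gaussian variables with the same means and known variances, up to a total variation error of order $K^{1/2}(n^{-2r}+N^{-1/2}n^{-r})$. The variances increase by an arbitrarily small fixed proportion. This order, truncated at one, is optimal among randomizations whose variances follow the true ones. Any confidence procedure computed from the randomized sums, with any bandwidth rule, therefore has its Gaussian coverage probability up to this error. For undersmoothed intervals with bandwidth $h$ and polynomially growing $nh$, the usual term $(nh)^{-1}$ disappears from the coverage error.

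## 1. Introduction

The coverage error of a confidence interval for a regression function at a point has two sources. One is the bias of the estimator. The other is the unknown distribution of its stochastic part. Neumann [Neu92] treated both for independent errors with unequal distributions. For one-sided intervals based on undersmoothing and the wild bootstrap he obtained the error

$$O\big((nh)^{1/2}h^r+(nh)^{-1}\big), \tag{1}$$

which at the best bandwidth is $O(n^{-2r/(2r+3)})$. The second term is the cost of approximating the distribution. Its derivation concerns one statistic with a nonrandom bandwidth, and it needs a Cramér condition. Each new statistic or bandwidth rule calls for a new expansion.

This paper asks how small the second source of error can be made for all statistics at once. We perturb local sums of the data slightly, so that their joint distribution becomes a known one. We assume a regular design, Hölder smoothness $r$ and independent errors with bounded moments of all orders. We need no Cramér condition and no regularity of the variances as a function of the design point. For $K$ disjoint sums of $N\ge n^\gamma$ consecutive observations, the results are as follows.

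* A randomization that does not depend on the mean or the error laws returns perturbed sums together with their variances. Given these variances, the sums are independent and Gaussian, up to a total variation error of order
$$\min\{1,\;K^{1/2}(n^{-2r}+N^{-1/2}n^{-r})\}. \tag{2}$$
The variances exceed the true ones by an arbitrarily small fixed proportion.
* No randomization whose variances follow the true ones has an error of smaller order.
* If a common variance above the largest admissible one is prescribed instead, the exact order is $\min\{1,K^{1/2}n^{-2r}\}$.

The terms $N^{-1/2},N^{-1},\dots$ of an Edgeworth expansion do not occur on their own in (2). The limit on accuracy comes from fluctuations of the mean between neighbouring design points, which cannot be told apart from noise.

Section 3 contains the reduction and the lower bounds. Section 4 applies them to confidence intervals. Earlier work is discussed in Section 5, and the proofs are in Section 6.

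## 2. Assumptions and definitions

We observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

at nonrandom points $0\le x_1<\dots<x_n\le1$. Fix $r>0$ and an integer $s\ge r$.

**(A1)** $|m|\le L$ and, with $k=\lceil r\rceil-1$, we have $|m^{(k)}(x)-m^{(k)}(y)|\le L|x-y|^{r-k}$ on $[0,1]$.

**(A2)** $c_0/n\le x_{i+1}-x_i\le C_0/n$ for all $i$, and $\max\{x_1,1-x_n\}\le C_0/n$.

**(A3)** The errors are independent, with $E\varepsilon_i=0$, $\underline v\le v_i=E\varepsilon_i^2\le\bar v$, and $E|\varepsilon_i|^p\le M_p$ for $p=3,4,\dots$

Here $L,c_0>0$, $0<\underline v<\bar v$ and $M_p\ge(4\bar v)^{p/2}$. The last convention admits errors bounded by $2\bar v^{1/2}$, which we use in the lower bounds. Let $\mathcal P_n$ be the class of all such models.

*Bins* are disjoint sets $J_1,\dots,J_K$ of consecutive indices with $N\le|J_k|\le2N$. For given weights $|w_i|\le1$ put

$$S_k=\sum_{i\in J_k}w_iY_i,\qquad \theta_k=\sum_{i\in J_k}w_im(x_i),\qquad V_k=\sum_{i\in J_k}w_i^2v_i .$$

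We write $d_{TV}$ for the largest difference between the probabilities that two laws assign to an event. Operations on vectors are coordinatewise.

**Definition 2.1.** A *randomization* is a Markov kernel, not depending on $P\in\mathcal P_n$, that maps $Y$ to $(\widetilde S,\widetilde V)\in\mathbb R^K\times(0,\infty)^K$. Its *defect* under $P$ is

$$\Delta(P)=d_{TV}\Big(\mathcal L(\widetilde S,\widetilde V),\ \mathcal L(\theta+\widetilde V^{1/2}G,\widetilde V)\Big),$$

where $G\sim N(0,I_K)$ is independent of $\widetilde V$.

Defect zero means that, given $\widetilde V$, the $\widetilde S_k$ are independent $N(\theta_k,\widetilde V_k)$ variables.

Constants $c,C$, including those in $O$-terms, may depend on the constants in the assumptions, on $s$, and on the exponents $\lambda,\gamma$ introduced below. They do not depend on $n,N,K$, the weights, $P$, or the tuning parameter $\eta$, unless $\eta$ is said to be fixed.

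## 3. Reduction to the Gaussian model

### 3.1. The randomization

Fix $\lambda>0$, an integer $D\ge16(\lambda+1)$ and a small $\eta>0$. Cut each bin into *blocks* of consecutive indices, each with between $(s+1)D$ and $2(s+1)D$ elements. For a block $B$ put

$$S_B=\sum_{i\in B}w_iY_i,\qquad \theta_B=ES_B,\qquad \Lambda=1+\sum_{i\in B}Y_i^2 .$$

For a polynomial $F$ in $(Y_i)_{i\in B}$, let $\|F\|$ be the sum of the absolute values of its coefficients. A block has bounded size, so nothing can be estimated consistently from it. Nearly unbiased estimators will be enough.

**Lemma 3.1.** *The following polynomials can be chosen independently of $P\in\mathcal P_n$.*

*(i) For $1\le j\le D$, a polynomial $U_j$ of degree at most $j$ with $\|U_j\|\le C$ and $EU_j=\theta_B^j+O(n^{-2r})$. Moreover, $U_1=S_B$.*

*(ii) For $F$ of degree at most $d$ and $j+d\le D$, a polynomial $U_j[F]$ of degree at most $j+d$ with $\|U_j[F]\|\le C\|F\|$ and $EU_j[F]=\theta_B^j\,EF+O(n^{-r}\|F\|)$.*

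In particular, $\widehat v_B=S_B^2-U_2$ has mean $\operatorname{Var}S_B+O(n^{-2r})$.

Define the Hermite polynomials by $\exp(tz-t^2q/2)=\sum_jH_j(z,q)t^j/j!$, and let

$$e_{jl}(z,q)=H_j(z,q)\,q^l,\qquad (j,l)\in\mathcal D=\{(j,l):j,l\ge0,\ j+2l\le D\}.$$

If $Z$ is $N(\theta_B,Q)$ given $Q$, then $Ee_{jl}(Z,Q)=\theta_B^jEQ^l$. We modify the pair $(S_B,\widehat v_B)$ on a rare event so that it nearly satisfies these equations.

Let $\Gamma$ have density $\rho(v)\propto\exp\{-1/(v(1-v))\}$ on $(0,1)$. Let $\nu$ be the law of $(\Gamma^{1/2}G,\Gamma)$, where $G$ is an independent standard normal variable. Then $\int e_{jl}\,d\nu=0$ for $j\ge1$.

The $e_{jl}$ are linearly independent on $[-1,1]\times(0,1)$. Inverting their Gram matrix on this set gives bounded functions $\chi_{jl}$ with

$$\int e_{jl}\,\chi_{j'l'}\,d\nu=\mathbf 1\{(j,l)=(j',l')\},\qquad (j,l),(j',l')\in\mathcal D. \tag{3}$$

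Put $\pi=A\eta^3$, with a constant $A$ chosen below, and define

$$F_l=(1-\pi)\,\widehat v_B^{\,l}+\pi\,\eta^{-2l}\Lambda^l\,E\Gamma^l .$$

For $(j,l)\in\mathcal D$ with $j\ge1$, let $T_{j0}=U_j$ and $T_{jl}=U_j[F_l]$ if $l\ge1$. Set

$$c_{jl}=\Big(\frac{\eta}{\Lambda^{1/2}}\Big)^{j+2l}\,\frac{T_{jl}-(1-\pi)\,e_{jl}(S_B,\widehat v_B)}{\pi},\qquad f_B=1+\sum_{(j,l)\in\mathcal D,\ j\ge1}c_{jl}\chi_{jl}. \tag{4}$$

Given the data, draw independently for each block

$$(Z_B,Q_B)=\begin{cases}(S_B,\widehat v_B)&\text{with probability }1-\pi,\\[2pt] (\eta^{-1}\Lambda^{1/2}z,\ \eta^{-2}\Lambda q),\quad (z,q)\sim f_B\,d\nu,&\text{with probability }\pi.\end{cases}$$

**Lemma 3.2.** *There are constants $A$ and $\eta_0>0$ such that, for $\eta\le\eta_0$ and all data, $\pi\le1$ and $f_B$ is a probability density with respect to $\nu$, bounded by $2$. For $(j,l)\in\mathcal D$, the numbers $\kappa_{jl}=Ee_{jl}(Z_B-\theta_B,Q_B)$ satisfy*

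$$\kappa_{10}=0,\qquad |\kappa_{j0}|\le Cn^{-2r}\quad(j\ge2),\qquad |\kappa_{jl}|\le Cn^{-r}\eta^{2-2l}\quad(j,l\ge1). \tag{5}$$

It remains to add up the blocks and smooth slightly. Let $\tau=\eta N$ and $\langle x\rangle=\max\{x,\tau/4\}$. With independent copies $(\Gamma_k,G_k)$ of $(\Gamma,G)$, put

$$\widetilde S_k=\sum_{B\subset J_k}Z_B+\{\tau(1+\Gamma_k)\}^{1/2}G_k,\qquad \widetilde V_k=\Big\langle\sum_{B\subset J_k}Q_B+\tau(1+\Gamma_k)\Big\rangle. \tag{6}$$

If nonrandom variances $V_k^\circ$ are prescribed, use instead

$$S_k^\circ=\sum_{B\subset J_k}Z_B+\Big\langle V_k^\circ-\sum_{B\subset J_k}Q_B\Big\rangle^{1/2}G_k .$$

The construction uses the upper bound $s$ for the smoothness. It does not use $r$, $L$ or the moment bounds.

### 3.2. Accuracy and lower bounds

**Theorem 3.1.** *Assume (A1) to (A3), and let $\lambda>0$. There are $\eta_0>0$ and $C$ such that the following holds for all $P\in\mathcal P_n$ whenever*

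$$\max\{N^{-1/4},n^{-2r}\}\le\eta\le\eta_0. \tag{7}$$

*(i) The randomization (6) has defect*

$$\Delta(P)\le CK^{1/2}\big(\eta^{-1}n^{-2r}+\eta^{-3/2}N^{-1/2}n^{-r}+N^{-\lambda}\big).$$

*(ii) For every $k$ we have $E(\widetilde S_k\mid Y)=S_k$ and*

$$E(\widetilde S_k-S_k)^2\le C\eta N,\qquad E|\widetilde V_k-V_k|\le C\eta N,\qquad P\big(|\widetilde V_k-V_k|>C\eta N\big)\le CN^{-\lambda}.$$

*(iii) If $V_k^\circ\ge V_k+C\eta N$ for all $k$, then*

$$d_{TV}\big(\mathcal L(S^\circ),\,N(\theta,\operatorname{diag}V^\circ)\big)\le CK^{1/2}\big(\eta^{-1}n^{-2r}+N^{-\lambda}\big).$$

If $N\ge n^\gamma$, the choice $\lambda\ge2r/\gamma$ absorbs the term $N^{-\lambda}$. If $V_k\asymp N$, part (ii) shows that the relative cost in variance is $O(\eta)$. It vanishes asymptotically when $\eta\to0$.

For example, take $K=1$ and weights proportional to those of a kernel estimator, so that $N\asymp nh$. For fixed $\eta$ and $nh\ge n^\gamma$, the randomized estimator, centred at its mean and studentized, is within $O(n^{-2r}+(nh)^{-1/2}n^{-r})$ of $N(0,1)$ in total variation. This takes the place of $(nh)^{-1}$ in (1).

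Both terms are unavoidable for unweighted sums.

**Theorem 3.2.** *Let $w_i=1$ and $|J_k|=N$ for all $i,k$. Consider any randomization, and put $\Delta^*=\sup_{P\in\mathcal P_n}\Delta(P)$.*

*(i) If $E\widetilde V_k\le C_1N$ for all $k$ and $P$, then, with $c>0$ depending also on $C_1$,*

$$\Delta^*\ge c\min\{1,K^{1/2}n^{-2r}\}.$$

*(ii) There are $\eta_1,c>0$ such that, if $E|\widetilde V_k-V_k|\le\eta_1N$ for all $k$ and $P$, then*

$$\Delta^*\ge c\min\{1,K^{1/2}(n^{-2r}+N^{-1/2}n^{-r})\}.$$

Theorems 3.1 and 3.2, with small fixed $\eta$, give the exact orders stated in the introduction. In particular, let $N\asymp n^\gamma$ with $0<\gamma<1$, and $K\asymp n/N$.

* With prescribed variances $\sigma^2N$, where $\sigma^2>\bar v$, the defect can tend to zero uniformly if and only if $\gamma>1-4r$.
* With variances that follow the true ones as in Theorem 3.2(ii), it can do so if and only if $\gamma>\max\{1-4r,\ 1/2-r\}$.

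One can also manufacture a complete Gaussian sample, at a slower rate.

**Theorem 3.3.** *Let $\sigma^2>\bar v$, and define*

$$\delta_n=\inf\ \sup_{P\in\mathcal P_n}d_{TV}\Big(\mathcal L(\widetilde Y),\ N\big((m(x_i))_{i\le n},\sigma^2I_n\big)\Big),$$

*where the infimum is over all Markov kernels $Y\mapsto\widetilde Y\in\mathbb R^n$. For every $\gamma>0$, with constants depending also on $\sigma$,*

$$c\min\{1,n^{1/2-r}\}\le\delta_n\le Cn^{1/2-r+\gamma}.$$

Thus, for $r>1/2$, every decision problem about $m$ with bounded loss is asymptotically no harder under (A3) than under $N(0,\sigma^2)$ errors.

## 4. Confidence intervals for $m(x_0)$

Fix $x_0\in(0,1)$. In this section the bins partition $\{1,\dots,n\}$, all $w_i=1$, and $N=\lceil n^\gamma\rceil$ with $0<\gamma<1$. We use (6) with $\lambda=(2r+1)/\gamma$. The parameter $\eta$ satisfies (7) and $C\eta\le\underline v/2$, where $C$ is the constant of Theorem 3.1. The defect is then $O(\Delta_n)$, where

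$$\Delta_n=\eta^{-1}n^{1/2-2r-\gamma/2}+\eta^{-3/2}n^{1/2-r-\gamma}.$$

### 4.1. Arbitrary procedures

The next statement is immediate from Theorem 3.1(i).

**Theorem 4.1.** *Let $I$ be any confidence set computed from $(\widetilde S,\widetilde V)$ and independent random numbers. Let $c_I(m,v)$ be its coverage probability when its input is $(\theta+v^{1/2}G,v)$. Then, uniformly over $\mathcal P_n$ and over all $I$,*

$$P(m(x_0)\in I)=E\,c_I(m,\widetilde V)+O(\Delta_n).$$

For $r=2$, $\gamma=1/2$ and fixed $\eta$, the remainder is $O(n^{-2})$. The bins then have width of order $n^{-1/2}$, far below the usual bandwidth $n^{-1/5}$.

The procedure may involve cross-validation, bias correction or weights that depend on $\widetilde V$. If it has level $1-\alpha$ in every Gaussian model with known variances, as the bias-aware intervals of [AK18] do, its level here is at least $1-\alpha-O(\Delta_n)$. The same reasoning applies to tests and simultaneous bands.

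### 4.2. Undersmoothing with nonrandom or data-driven bandwidth

Consider estimators $\sum_kW_k(h)\widetilde S_k$, with $h$ in a set $H_n\subset[N/n,1]$.

**(A4)** The coefficient $W_k(h)$ is measurable in $h$ and vanishes unless all design points of $J_k$ lie in $[x_0-h,x_0+h]$. Moreover, $|W_k(h)|\le C/(nh)$, and $\sum_kW_k(h)\sum_{i\in J_k}p(x_i)=p(x_0)$ for all polynomials $p$ of degree less than $s$.

A least squares polynomial fit to the bin averages in the window has these properties once $nh/N$ exceeds a constant.

To choose $h$ from the data we use Gaussian splitting; see [RY23]. For $t>0$ and an independent $G'\sim N(0,I_K)$, let

$$S'=\widetilde S+t^{-1}\widetilde V^{1/2}G',\qquad S''=\widetilde S-t\,\widetilde V^{1/2}G'.$$

Let $\widehat h=\widehat h(S',\widetilde V)\in H_n$ be any measurable selector. With $u_\alpha=\Phi^{-1}(1-\alpha)$, put

$$\widehat m=\sum_kW_k(\widehat h)S_k'',\qquad \widehat\sigma^2=(1+t^2)\sum_kW_k(\widehat h)^2\widetilde V_k,\qquad I=[\widehat m-u_\alpha\widehat\sigma,\infty).$$

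For a nonrandom bandwidth $S'$ is not needed, and we may take $t=0$.

**Theorem 4.2.** *Assume (A1) to (A4). Uniformly over $\mathcal P_n$, $\alpha$, $t$ and the selector,*

$$P(m(x_0)\in I)=1-\alpha+O\Big(E\big[(n\widehat h)^{1/2}\widehat h^{\,r}\big]+\Delta_n\Big).$$

*For a nonrandom $h\in H_n$,*

$$P(m(x_0)\in I)=1-\alpha+O\big((nh)^{1/2}h^r\big). \tag{8}$$

For $\gamma<1/2$ and $h=n^{2\gamma-1}$, the error in (8) is $O(n^{-r+(2r+1)\gamma})$. For small $\gamma$ this is below the best rate obtainable from (1). The price is a longer interval, with $\widehat\sigma$ of order $n^{-\gamma}$. No studentized estimator, linear or not, avoids this price.

**Proposition 4.1.** *Let $nh\to\infty$ and $(nh)^{1/2}h^r\le1$. For any possibly randomized statistics $\widehat m$ and $0<\widehat\sigma\le C_1(nh)^{-1/2}$, and all large $n$,*

$$\sup_{P\in\mathcal P_n}\sup_u\big|P(m(x_0)\ge\widehat m-u\widehat\sigma)-\Phi(u)\big|\ge c\,(nh)^{1/2}h^r,$$

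*where $c>0$ depends also on $C_1$.*

## 5. Discussion

1) Expansions of coverage probabilities in nonparametric regression go back to [Hal92] and [Neu92]. Particular data-driven bandwidths were studied in [Neu95]. For random designs, [CCF22] found the best coverage rate within a class of Wald-type intervals. For non-identically distributed data, the wild bootstrap generally leaves an error of order one over the sample size when the errors are skewed [DMN19]. An analytic correction removes that term for two-sided tests [GU26].

For one smooth statistic of i.i.d. data, bootstrap iteration reaches any fixed order under Cramér's condition [HM88]. For a common mean of bounded variables there are efficient finite-sample intervals [MR26], and exact randomized ones [LOO27]. Each of these results calibrates a given statistic or parameter. Theorem 3.1 controls the joint law of a growing number of sums with unequal means.

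2) Reductions by Markov kernels belong to Le Cam's comparison of experiments. In regression they have been obtained for Gaussian errors [BL96], [Rei08], known parametric families [GN02], Gaussian errors with an unknown smooth variance function [Car07], and bin medians of i.i.d. symmetric errors [CZ09]. Nonasymptotic reductions from known location families are given in [LBP24].

To our knowledge, no earlier result gives the order of the best reduction when each error has its own unknown law. The threshold $r=1/2$ in Theorem 3.3 is the familiar one [BZ98]. Theorem 3.1 shows that local sums can be reduced well below it.

3) Several ingredients are borrowed. Prescribing conditional moments through inconsistent local estimates is the principle of the wild bootstrap [Mam93], [Neu92]. There the moments reproduce the non-Gaussian features of the errors, whereas here they cancel them. Lemma 3.1(i) is a form of cross-fitting [NR18]. The proof of Theorem 3.1 combines Lindeberg's replacement method with moment matching under smoothing; compare [Zhi20] and [WY20]. Hiding a random mean in the noise, as in Theorem 3.2(i), follows [WBCL08]. Proposition 4.1 is a coverage version of the bias–variance trade-off in [Low95].

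4) The second term in (2) is the cost of following unknown variances. Unobserved fluctuations of $m$ of size $n^{-r}$ may be aligned with fluctuations of the $v_i$ of size one. Any reported variance that responds to the $v_i$ is then correlated with the error in the mean.

5) The procedure is randomized, and its constants grow quickly with $D$. We make no claim about moderate sample sizes. The reduction leaves the bias unchanged, so the limits on adaptive confidence intervals in [Low97] continue to apply.

## 6. Appendix

**Proof of Lemma 3.1.** For $i\in B$ and an $s$-element set $I\subset B$, let $\ell_{i,I}$ be the value at $x_i$ of the polynomial of degree less than $s$ through the points $(x_u,Y_u)$, $u\in I$. By (A2) and the bounded block size, this linear form has bounded coefficients. By (A1), $m$ differs on the block from a polynomial of degree less than $s$ by $O(n^{-r})$. Hence

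$$E\ell_{i,I}=m(x_i)+O(n^{-r}).$$

(i) Expand $\theta_B^j$ into terms $\prod_{t\le j}w_{i_t}m(x_{i_t})$. For each term choose disjoint $s$-element sets $I_1,\dots,I_j$ avoiding $i_1,\dots,i_j$. This is possible because $|B|\ge(s+1)D$. With $\ell_t=\ell_{i_t,I_t}$, replace $\prod_tm(x_{i_t})$ by

$$\prod_t\ell_t+\sum_t(Y_{i_t}-\ell_t)\prod_{u\ne t}\ell_u .$$

Each product has independent factors. The expectation is therefore the first-order Taylor polynomial of $\prod_ty_t$ at $(E\ell_t)_t$, evaluated at $(m(x_{i_t}))_t$. Its error is $O(n^{-2r})$. For $j=1$ the replacement is $Y_{i_1}$.

(ii) A monomial of $F$ involves at most $d$ variables. Choose $j$ disjoint $s$-element sets $I_t$ avoiding them, and multiply the monomial by $\prod_{t\le j}\sum_{i\in B}w_i\ell_{i,I_t}$. This factor is independent of the monomial and has mean $\theta_B^j+O(n^{-r})$. Summing over the monomials gives $U_j[F]$. $\square$

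**Proof of Lemma 3.2.** A polynomial $F$ of degree at most $d$ satisfies $|F|\le\|F\|\Lambda^{d/2}$.

For $(j,l)=(1,0)$ and $(2,0)$ we have $e_{j0}(S_B,\widehat v_B)=U_j$. The numerator in (4) is then $\pi U_j$, so $|c_{j0}|\le C\eta$.

In all other cases $j+2l\ge3$. As long as $\pi\le1$, we have $\|F_l\|\le C(1+\pi\eta^{-2l})$, and thus

$$|c_{jl}|\le C(\eta^{j+2l}/\pi+\eta^j)\le C(A^{-1}+\eta),$$

with $C$ independent of $A$. Choose $A$ large and then $\eta_0$ small. This gives $\pi\le1$ and $|f_B-1|\le1$.

By (3), $\int q^lf_B\,d\nu=E\Gamma^l$ for $2l\le D$. In particular, $f_B$ has total mass one. Also $\int e_{jl}f_B\,d\nu=c_{jl}$ for $j\ge1$. Since $e_{jl}(bz,b^2q)=b^{j+2l}e_{jl}(z,q)$, it follows that

$$E(Q_B^l\mid Y)=F_l,\qquad E\big(e_{jl}(Z_B,Q_B)\mid Y\big)=T_{jl}\quad(j\ge1). \tag{9}$$

By Lemma 3.1, the difference $Ee_{jl}(Z_B,Q_B)-\theta_B^jEQ_B^l$ vanishes for $j=0$ and for $(j,l)=(1,0)$. It is $O(n^{-2r})$ for $l=0$. For $l\ge1$ it is $O(n^{-r}(1+\eta^{3-2l}))$, which is $O(n^{-r}\eta^{2-2l})$. Insert these relations into

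$$e_{jl}(z-\theta_B,q)=\sum_{i=0}^j\binom ji(-\theta_B)^{j-i}e_{il}(z,q).$$

For $j\ge1$ the main terms cancel by the binomial theorem, and (5) follows. $\square$

The next lemma handles one replacement step. Let $d_H(p_1,p_2)=\|p_1^{1/2}-p_2^{1/2}\|_2$ be the Hellinger distance. Recall that $d_{TV}\le d_H\le\sqrt2$, and that $d_H^2$ is jointly convex and subadditive over products.

**Lemma 6.1.** *Let $(z,q)$ be a random pair independent of $(\Gamma,G)$. Put $\omega=|z|+|q|^{1/2}$ and assume $E\omega^{D+1}\le\beta^{D+1}$. Let $v_0\ge1/2$.*

*(i) If $|Ee_{jl}(z,q)|\le\delta$ for all $(j,l)\in\mathcal D$ with $j\ge1$, then the laws of*

$$\big(z+(v_0+\Gamma)^{1/2}G,\ \Gamma+q\big)\quad\text{and}\quad\big(\max\{v_0+\Gamma+q,\tfrac14\}^{1/2}G,\ \Gamma+q\big)$$

*have Hellinger distance at most $C(\delta+\beta^{(D+1)/2})$.*

*(ii) If $|Ee_{j0}(z,q)|\le\delta$ for $1\le j\le D$, the same bound holds for the laws of $z+\max\{v_0-q,\frac14\}^{1/2}G$ and $v_0^{1/2}G$.*

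*The constant depends only on $D$.*

*Proof.* We may assume $\delta,\beta\le1$. Let $\varphi_v$ be the $N(0,v)$ density.

(i) Define

$$g_{jl}(y,v)=\frac{(-1)^{j+l}}{j!\,l!}\,\partial_y^j\varphi_{v_0+v}(y)\,\rho^{(l)}(v),\qquad g=g_{00},$$

with value zero for $v\notin(0,1)$. For fixed $(z,q)$ with $\omega\le1/2$, the two conditional densities are

$$\varphi_{v_0+v-q}(y-z)\,\rho(v-q)\qquad\text{and}\qquad\varphi_{v_0+v}(y)\,\rho(v-q).$$

Their derivatives of any fixed order in $(z,q)$ have $L^1$ norms bounded uniformly in $v_0$. Replace $(z,q)$ by $(tz,t^2q)$ and expand in $t$ up to degree $D$. By the heat equation, the Taylor series of the first Gaussian factor is

$$\exp\big(-z\partial_y-\tfrac q2\partial_y^2\big)\varphi_{v_0+v}=\sum_j\frac{H_j(z,q)}{j!}(-\partial_y)^j\varphi_{v_0+v}.$$

The two conditional densities therefore equal $\sum_{\mathcal D}e_{jl}(z,q)g_{jl}$ and $\sum_{2l\le D}q^lg_{0l}$, up to $L^1$ errors of at most $C\omega^{D+1}$. The same error bound holds for $\omega>1/2$, because densities have norm one and both sums then have norm $O(\omega^D)$.

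Taking expectations, the unconditional densities $p_1,p_2$ satisfy $\|p_i-P_i\|_1\le C\beta^{D+1}$, where

$$P_1=\sum_{\mathcal D}Ee_{jl}(z,q)\,g_{jl},\qquad P_2=\sum_{2l\le D}Eq^l\,g_{0l}.$$

Consequently $\|p_i^{1/2}-(P_i^+)^{1/2}\|_2^2\le C\beta^{D+1}$.

Put $\psi=\sum_{\mathcal D}|g_{jl}|/g$ on $\{g>0\}$. Every moment of $\psi$ under $g$ is bounded uniformly in $v_0$. Indeed, the Gaussian factors give Hermite polynomials in a standard normal variable, with bounded coefficients, and $|\rho^{(l)}(v)|/\rho(v)\le C(v(1-v))^{-2l}$. Furthermore,

$$|P_1-P_2|\le\delta\psi g,\qquad P_2\ge(1-\beta\psi)g.$$

On $\{\beta\psi\le1/2\}$, bound the squared difference of the square roots by $(P_1-P_2)^2/P_2$. Elsewhere bound it by $|P_1-P_2|$. This gives

$$\big\|(P_1^+)^{1/2}-(P_2^+)^{1/2}\big\|_2^2\le2\delta^2\!\int\psi^2g+\delta\!\int\psi(2\beta\psi)^{D+1}g\le C(\delta^2+\beta^{D+1}).$$

The triangle inequality proves (i).

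(ii) The same argument applies with $g_j=(-\partial_y)^j\varphi_{v_0}/j!$, $P_1=\sum_{j\le D}Ee_{j0}(z,q)g_j$ and $P_2=g=\varphi_{v_0}$. $\square$

**Proof of Theorem 3.1.** Decrease $\eta_0$ so that (7) implies $N\ge(s+1)D$. Consider one bin and drop the index $k$. Number its blocks $1,\dots,M$, where $M\le N$. Within this proof, the subscripts $b,b'$ refer to blocks.

*1) Moments and concentration.* Since $f_b\le2$ and $\pi=A\eta^3$, we have for every $p\ge1$

$$E\big(|Z_b-\theta_b|+|Q_b|^{1/2}\big)^p\le C_p(1+\eta^{3-p}). \tag{10}$$

By (9) and (7),

$$E(Z_b\mid Y)=S_b,\qquad EQ_b=\operatorname{Var}S_b+O(\eta),\qquad EQ_b\ge-Cn^{-2r}. \tag{11}$$

Also $E(Z_b-S_b)^2\le C\pi\eta^{-2}\le C\eta$.

The pairs $(Z_b,Q_b)$ are independent. For any set $\mathcal B$ of blocks and $p\ge2$, Rosenthal's inequality and (10) give

$$E\Big|\tau^{-1}\sum_{b\in\mathcal B}(Q_b-EQ_b)\Big|^p\le C_p\frac{(N/\eta)^{p/2}+N\eta^{3-2p}}{(\eta N)^p}\le C_p(\eta^3N)^{-p/2}\le C_pN^{-p/8}. \tag{12}$$

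The statements about $\widetilde V$ in (ii) follow from (11), (12) and Markov's inequality. Those about $\widetilde S$ follow because the $Z_b-S_b$ are independent and centred.

*2) Replacement of the blocks.* We may assume that $n^{-2r}/\eta$ is below any prescribed constant, since otherwise (i) is trivial. Put $V'=\tau(1+\Gamma)+\sum_bQ_b$. For $0\le b\le M$ define

$$X_b=\Big(\sum_{b'>b}(Z_{b'}-\theta_{b'})+\Big\langle\tau(1+\Gamma)+\sum_{b'\le b}Q_{b'}\Big\rangle^{1/2}G,\ \ V'\Big).$$

Then $X_0=(\widetilde S-\theta,V')$ and $X_M=(\widetilde V^{1/2}G,V')$. Here $\widetilde V=\langle V'\rangle$, and $G$ is independent of $V'$.

To compare $X_{b-1}$ with $X_b$, condition on all blocks other than $b$, and set

$$v_0=1+\tau^{-1}\sum_{b'<b}Q_{b'},\qquad z=\tau^{-1/2}(Z_b-\theta_b),\qquad q=\tau^{-1}Q_b .$$

By (11) we have $Ev_0\ge3/4$. Hence (12) gives $P(v_0<1/2)\le CN^{-2\lambda-2}$.

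On $\{v_0\ge1/2\}$, a common affine transformation maps $X_{b-1}$ and $X_b$ to the two vectors of Lemma 6.1(i). By (10) we may take $\beta=C(\eta^2\tau)^{-1/2}\le CN^{-1/8}$. We have $Ee_{jl}(z,q)=\tau^{-j/2-l}\kappa_{jl}$ and $\eta^2\tau\ge1$. So (5) allows us to take

$$\delta=C\big(n^{-2r}\tau^{-1}+n^{-r}\tau^{-3/2}\big).$$

Convexity of $d_H^2$ and the choice of $D$ now yield

$$d_H\big(\mathcal L(X_{b-1}),\mathcal L(X_b)\big)\le C(\delta+N^{-\lambda-1}).$$

Summing over $b$, we obtain

$$d_H\big(\mathcal L(X_0),\mathcal L(X_M)\big)\le C\big(\eta^{-1}n^{-2r}+\eta^{-3/2}N^{-1/2}n^{-r}+N^{-\lambda}\big).$$

The bins are independent under both laws in Definition 2.1. Subadditivity of $d_H^2$ proves (i).

*3) Prescribed variances.* Use instead

$$X_b=\sum_{b'>b}(Z_{b'}-\theta_{b'})+\Big\langle V^\circ-\sum_{b'>b}Q_{b'}\Big\rangle^{1/2}G,\qquad v_0=\tau^{-1}\Big(V^\circ-\sum_{b'>b}Q_{b'}\Big).$$

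Now $X_0=S^\circ-\theta$ and $X_M\sim N(0,V^\circ)$. If the constant in the condition on $V^\circ$ is large enough, (11) and (12) again give $P(v_0<1/2)\le CN^{-2\lambda-2}$. Lemma 6.1(ii) applies with $\delta=Cn^{-2r}/\tau$. Summing as before proves (iii). $\square$

The lower bounds use the following consequence of (A2). For a small constant $c_1>0$, every vector with entries bounded by $c_1n^{-r}$ equals $(m(x_i))_{i\le n}$ for some $m$ satisfying (A1). To see this, place smooth bumps with disjoint supports of length of order $1/n$ at the design points. We take $c_1$ so small that all errors constructed below have variances in $[\underline v,\bar v]$ and are bounded by $2\bar v^{1/2}$.

**Proof of Theorem 3.2.** (i) Let $\Psi_K(\Theta)$ be the probability that a chi-square variable with $K$ degrees of freedom and noncentrality $\Theta$ is at most $K$. We first show that

$$\Psi_K(0)-\Psi_K(\Theta)\ge c\min\{1,\Theta K^{-1/2}\}. \tag{13}$$

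Let $f_k$ be the central $\chi^2_k$ density, and let $R$ be Poisson with mean $\Theta/2$. By the Poisson mixture representation, the left side of (13) is $2E\sum_{i=1}^Rf_{K+2i}(K)$.

Put $M=\lfloor K^{1/2}\rfloor$. Stirling's formula and $f_{k+2}(x)=xf_k(x)/k$ give $f_{K+2i}(K)\ge cK^{-1/2}$ for $i\le M$. Finally,

$$E\min\{R,M\}\ge M\,E(1-e^{-R/M})\ge c\min\{\Theta,M\}.$$

This proves (13).

Now let $a=c_1n^{-r}$ and $Y_i=a\xi_i+\underline v^{1/2}\zeta_i$, with independent uniform signs $\xi_i,\zeta_i$. The unconditional law is a member of $\mathcal P_n$ with $m=0$. Given $\xi$, the law is also a member, with $\theta_k=\theta_k(\xi)=a\sum_{i\in J_k}\xi_i$.

Evaluate the probability of $\{\sum_k\widetilde S_k^2/\widetilde V_k\le K\}$ under both descriptions. With $\Theta=\sum_k\theta_k(\xi)^2/\widetilde V_k$, this gives

$$2\Delta^*\ge E\{\Psi_K(0)-\Psi_K(\Theta)\}.$$

We have $E|\theta_k(\xi)|\ge a(N/3)^{1/2}$ and $E\theta_k(\xi)^2=a^2N$. By the Paley–Zygmund inequality, $\sum_k|\theta_k(\xi)|\ge Ka(N/12)^{1/2}$ with probability at least $1/12$. By Markov's inequality, $\sum_k\widetilde V_k\le24C_1KN$ with probability at least $23/24$. Hence, with probability at least $1/24$,

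$$\Theta\ge\frac{(\sum_k|\theta_k(\xi)|)^2}{\sum_k\widetilde V_k}\ge\frac{Ka^2}{288\,C_1}.$$

Together with (13), this proves (i).

(ii) Let $\sigma_0^2=\underline v$, $\sigma_1^2=(\underline v+\bar v)/2$, and

$$a=\min\{c_1n^{-r},(N/K)^{1/2}/18\},\qquad b=a(K/N)^{1/2}\le1/18 .$$

Draw $p_1,\dots,p_K$ independently and uniformly from $(0,1)$. Given these, draw independent Bernoulli variables $\xi_i$ with mean $p_k$ for $i\in J_k$, and put $\xi_i=0$ outside the bins. With independent uniform signs $\zeta_i$, set

$$Y_i=a\xi_i+\sigma_{\xi_i}\zeta_i,\qquad \Xi_k=\sum_{i\in J_k}\xi_i .$$

Given $p$, this is a member of $\mathcal P_n$ with $\theta_k=aNp_k$. Given $(p,\xi)$, it is a member with $\theta_k=a\Xi_k$ and $V_k=N\sigma_0^2+\Xi_k(\sigma_1^2-\sigma_0^2)$.

Fix a compactly supported Lipschitz function $g$ with $|g|\le1$ that is affine on $[\sigma_0^2,\sigma_1^2]$ and increases there from $-1$ to $1$. Then $g(V_k/N)=2\Xi_k/N-1$. Put $t_k=(KN)^{-1/2}g(\widetilde V_k/N)$, and consider

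$$\exp\Big\{\mathrm i\sum_kt_k(\widetilde S_k-aNp_k)+\tfrac12\sum_kt_k^2\widetilde V_k\Big\}.$$

This variable is bounded by a constant, because $g$ has compact support. Conditioning on $p$ shows that its mean is $1+O(\Delta^*)$. Conditioning on $(p,\xi)$ shows that its mean is $Ee^{\mathrm iX}+O(\Delta^*)$, where

$$X=a\sum_kt_k(\Xi_k-Np_k).$$

Therefore

$$|EX|\le C\Delta^*+\tfrac12EX^2. \tag{14}$$

Given $\xi$, the data and hence $\widetilde V$ are independent of $p$. So, given $(\xi,\widetilde V)$, the $p_k$ are independent $\mathrm{Beta}(\Xi_k+1,N-\Xi_k+1)$ variables. The conditional mean of $\Xi_k-Np_k$ is $\frac N{N+2}g(V_k/N)$, and its conditional variance is at most $N$. It follows that $EX^2\le b^2+a^2$ and

$$EX=\frac{bN}{N+2}\cdot\frac1K\sum_kE\big[g(\widetilde V_k/N)\,g(V_k/N)\big].$$

The variable $\Xi_k$ is uniform on $\{0,\dots,N\}$, so $Eg(V_k/N)^2\ge1/3$. With $\eta_1=1/(6\operatorname{Lip}g)$, we obtain $EX\ge b/18$. Then (14) gives

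$$b/36\le C\Delta^*+a^2/2.$$

Part (i) applies with $C_1=\bar v+\eta_1$ and implies $a^2\le C\Delta^*$. Thus $\Delta^*\ge cb$. Combining this with (i) proves (ii). $\square$

**Proof of Theorem 3.3.** *1) Upper bound.* We may assume that $\gamma<r$ and $n$ is large. Choose $\bar v<\sigma_1^2<\sigma^2$. Partition the indices into bins with $N=\lceil n^{\gamma/r}\rceil$. Apply Theorem 3.1(iii) with unit weights, $V_k^\circ=\sigma_1^2|J_k|$, small fixed $\eta$ and large $\lambda$.

Write $\mu=(m(x_i))_{i\le n}$, and let $R$ be the orthogonal projection that averages over bins. The vector equal to $S_k^\circ/|J_k|$ on $J_k$ is then within $O(n^{1/2-2r})$ of $N(R\mu,\sigma_1^2R)$ in total variation.

Form groups of between $M$ and $2M$ consecutive bins. Let $\Pi\subset\mathbb R^n$ consist of the vectors that are polynomials in $x_i$ of degree less than $s$ on each group. Markov's inequality for the derivative of a polynomial and (A2) give

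$$\|p-Rp\|_2\le(C/M)\|p\|_2,\qquad p\in\Pi.$$

For a large fixed $M$, the restriction of $R$ to $\Pi$ therefore has an inverse on $R\Pi$ of norm at most $\sigma/\sigma_1$. Let $T$ be orthogonal projection onto $R\Pi$ followed by this inverse.

Apply $T$ and add independent centred Gaussian noise with covariance $\sigma^2I_n-\sigma_1^2TRT^\top$, which is nonnegative definite. This maps $N(R\mu,\sigma_1^2R)$ to $N(TR\mu,\sigma^2I_n)$. Since $TRp=p$ on $\Pi$,

$$\|TR\mu-\mu\|_2\le C\inf_{p\in\Pi}\|\mu-p\|_2\le Cn^{1/2}(N/n)^r\le Cn^{1/2-r+\gamma}.$$

The upper bound follows.

*2) Lower bound.* Let $a=c_1n^{-r}$ and $b=a/\bar v^{1/2}$, with $c_1$ so small that $b\le1/4$. Draw independent uniform signs $\xi_i$. Given $\xi$, let the $Y_i\in\{\pm\bar v^{1/2}\}$ be independent with means $a\xi_i$. For any kernel, the $\xi_i$ are independent given $(Y,\widetilde Y)$, with means at most $b$.

In the Gaussian target model, the $\xi_i$ are independent given $\widetilde Y$, with means $\tanh(a\widetilde Y_i/\sigma^2)$. These means are at least $2b$ on

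$$J=\{i:\widetilde Y_i>3\sigma^2/\bar v^{1/2}\},$$

and $E|J|\ge cn$ in that model.

Apply to $(\xi_i)_{i\in J}$ the most powerful test of size $1/2$ for i.i.d. signs with mean $b$ against mean $2b$. This test is nondecreasing in each sign. Its power exceeds $1/2$ by at least half the total variation distance between the two binomial laws, hence by at least

$$c\min\{1,b|J|^{1/2}\}\ge c\,\frac{|J|}n\min\{1,bn^{1/2}\}.$$

By monotonicity, the test has mean at most $1/2$ under the actual joint law of $(\xi,\widetilde Y)$. Under the Gaussian joint law its mean is at least $1/2+c\min\{1,bn^{1/2}\}$. The difference is at most the worst total variation error of the kernel. $\square$

**Proof of Theorem 4.2.** By (A1), (A2) and (A4), the bias $b(h)=\sum_kW_k(h)\theta_k-m(x_0)$ is $O(h^r)$.

At most $Cnh/N$ coefficients are nonzero, and $\sum_kW_k(h)|J_k|=1$. The Cauchy–Schwarz inequality gives $\sum_kW_k(h)^2\ge c/(nhN)$. By Theorem 3.1(ii), all $\widetilde V_k$ are at least $\underline vN/2$ outside an event of probability $O(n^{-2r})$. Outside that event,

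$$|b(\widehat h)|/\widehat\sigma\le C(n\widehat h)^{1/2}\widehat h^{\,r}.$$

In the Gaussian model, $S'$ and $S''$ are independent given $\widetilde V$. The coverage probability given $(S',\widetilde V)$ is therefore $\Phi(u_\alpha-b(\widehat h)/\widehat\sigma)$. Transfer both the coverage probability and the mean of this bounded variable to the actual model. We obtain

$$\big|P(m(x_0)\in I)-E\,\Phi(u_\alpha-b(\widehat h)/\widehat\sigma)\big|\le2\Delta(P).$$

Since $n^{-2r}\le\Delta_n$, the first assertion follows.

For nonrandom $h$, apply Theorem 3.1 only to the bins in the window. By (7), their defect is $O((nh)^{1/2}n^{-r})$. Both this and $n^{-2r}$ are $O((nh)^{1/2}h^r)$, which proves (8). $\square$

**Proof of Proposition 4.1.** Let $\delta$ be the supremum in the statement, and put $\ell=C_1(nh)^{-1/2}$. Take $m_0=0$. Let $m_1$ be a smooth bump satisfying (A1), supported in $[x_0-\kappa h,x_0+\kappa h]$, with maximum $t=m_1(x_0)=c_2(\kappa h)^r$.

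Under $P_j$, let the observations take the values $\pm\bar v^{1/2}$ with means $m_j(x_i)$. For fixed $\kappa\in(0,1)$ and large $n$, both models belong to $\mathcal P_n$, and

$$d_{TV}(P_0,P_1)\le\Big(\sum_im_1(x_i)^2/\bar v\Big)^{1/2}\le C(\kappa nh)^{1/2}t.$$

Taking $u=0$ gives $P_0(\widehat m\le0)\ge1/2-\delta$. Taking $u=-t/\ell$ gives $P_1(\widehat m\le0)\le\Phi(-t/\ell)+\delta$. Since $t/\ell$ is bounded,

$$2\delta\ge(c-C\kappa^{1/2})(nh)^{1/2}t,$$

with $c,C$ independent of $\kappa$. A small fixed $\kappa$ completes the proof. $\square$

## References

[AK18] T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86:655–683, 2018.

[BL96] L. D. Brown and M. G. Low. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*, 24:2384–2398, 1996.

[BZ98] L. D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 26:279–287, 1998.

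[Car07] A. V. Carter. Asymptotic approximation of nonparametric regression experiments with unknown variances. *Ann. Statist.*, 35:1644–1673, 2007.

[CCF22] S. Calonico, M. D. Cattaneo, and M. H. Farrell. Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli*, 28:2998–3022, 2022.

[CZ09] T. T. Cai and H. H. Zhou. Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *Ann. Statist.*, 37:3204–3235, 2009.

[DMN19] A. A. Djogbenou, J. G. MacKinnon, and M. Ø. Nielsen. Asymptotic theory and wild bootstrap inference with clustered errors. *J. Econometrics*, 212:393–412, 2019.

[GN02] I. Grama and M. Nussbaum. Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.*, 11:1–36, 2002.

[GU26] B. Gafarov and T. Ura. Refined cluster robust inference. arXiv:2603.24786, 2026.

[Hal92] P. Hall. On bootstrap confidence intervals in nonparametric regression. *Ann. Statist.*, 20:695–711, 1992.

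[HM88] P. Hall and M. A. Martin. On bootstrap resampling and iteration. *Biometrika*, 75:661–671, 1988.

[LBP24] M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

[LOO27] Leave-one-out testing by betting. Preprint, arXiv:2612.40567.

[Low95] M. G. Low. Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.*, 23:824–835, 1995.

[Low97] M. G. Low. On nonparametric confidence intervals. *Ann. Statist.*, 25:2547–2554, 1997.

[Mam93] E. Mammen. Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.*, 21:255–285, 1993.

[MR26] D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.

[Neu92] M. H. Neumann. Pointwise confidence intervals in nonparametric regression with heteroscedastic error structure. Preprint 34, Institut für Angewandte Analysis und Stochastik, Berlin, 1992.

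[Neu95] M. H. Neumann. Automatic bandwidth choice and confidence intervals in nonparametric regression. *Ann. Statist.*, 23:1937–1959, 1995.

[NR18] W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

[Rei08] M. Reiß. Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.*, 36:1957–1982, 2008.

[RY23] D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 110:597–614, 2023.

[WBCL08] L. Wang, L. D. Brown, T. T. Cai, and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36:646–664, 2008.

[WY20] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48:1981–2007, 2020.

[Zhi20] M. Zhilova. Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap. *Ann. Statist.*, 48:1922–1939, 2020.
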